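\documentclass[11pt]{article}
\usepackage[paper=letterpaper,centering,margin=0.8in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Sharp Adiabatic Rates for Policy Tracking with TD-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the reward function of a slowly changing policy can be tracked from one trajectory while some states become rare. An adiabatic theorem for visit counts gives finite-time bounds for asynchronous stochastic approximation, TD-learning and $Q$-learning. Their noise term is unaffected by rare states, and the policy may depend on the past. We find the exact convergence threshold and worst-case order of TD-learning. We also find the minimax tracking error, up to universal constants, as a function of the drift, the discount factor, the coefficient of ergodicity, the smallest stationary probability and the number of states.
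\end{abstract}

\section{Introduction}

Temporal difference (TD) learning estimates the reward function of a policy from a trajectory. Often the policy is being improved while it is evaluated. The sampled chain and the target then both move, and some states become rare as exploration is withdrawn.

\cite{walton} described this situation with three exponents. The learning rate $\alpha_t$ has order $t^{-\gamma_\alpha}$. The transition matrix moves by at most $\phi_t=C_Pt^{-\gamma_P}$ per step. Its stationary probabilities are at least $\mu_t=C_\pi t^{-\gamma_\pi}$. For a sequence of matrices fixed in advance, with coefficients of ergodicity at most $\rho<1$, his main theorem bounds the distance from the iterate $R_T$ to the current fixed point $R_T^\star$ by
\begin{equation}\label{eq:old}
\tilde O\Big(T^{-(\gamma_P-\gamma_\alpha-\gamma_\pi)}+T^{-(\gamma_\alpha-3\gamma_\pi)/2}\Big).
\end{equation}
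He conjectured that the resulting condition $\gamma_\alpha>3\gamma_\pi$ could be weakened to $\gamma_\alpha>\gamma_\pi$, and expected tracking to fail when $\gamma_P<\gamma_\alpha+\gamma_\pi$.

We show that not even $\gamma_\alpha>\gamma_\pi$ is needed. For the same algorithm, Theorem \ref{thm:sa} gives
\begin{equation}\label{eq:new}
\|R_T-R^\star_T\|_\infty=O\Big(T^{-(\gamma_P-\gamma_\alpha-\gamma_\pi)}+T^{-\gamma_\alpha/2}\sqrt{\log T}\Big)
\end{equation}
with high probability and explicit constants. The matrices may be periodic, and they may be chosen from the history, as in an actor-critic scheme. For TD-learning under Walton's hypotheses, Theorem \ref{thm:td} removes the logarithm. Theorem \ref{thm:sharp} shows that neither exponent can be improved, and that tracking can fail when $\gamma_P\le\gamma_\alpha+\gamma_\pi$.

We then compare with all other algorithms. Let $n$ be the number of states and $\beta$ the discount factor, and put
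\[
H=\frac1{1-\beta},\qquad S=\frac1{1-\beta\rho}.
\]
In the parameter range of Theorem \ref{thm:minimax}, and for large $T$, the minimax tracking error is within universal constants of
\begin{equation}\label{eq:Lambda}
\Lambda_T:=\big(H^3S^2\phi_T\big)^{1/3}+\Big(\frac{S^5\phi_T\log n}{\mu_T}\Big)^{1/3}.
\end{equation}
The optimal exponent is thus $(\gamma_P-\gamma_\pi)/3$, whereas \eqref{eq:old} gives at best $(\gamma_P-4\gamma_\pi)/3$. For example, if $\gamma_P=1$ and $\gamma_\pi=1/4$, then \eqref{eq:old} gives no convergence for any learning rate, and the true rate is $T^{-1/4}$. Unmodified TD-learning attains the optimal exponent, and it attains $\Lambda_T$ up to a universal constant when $\rho\ge\beta$. A recentred batch version does so throughout the range, even for history-dependent policies.

\subsection{Relevant Literature.}
For a fixed target, \cite{tsitsiklis} proves convergence of asynchronous stochastic approximation. \cite{evendar} obtain rates by cutting time into blocks that cover every state, a device that we also use. The bound \eqref{eq:old} builds on \cite{qu}. For $Q$-learning on a fixed chain, \cite{li} improve their dependence on $1/\pi_{\min}$ from quadratic to linear by working with the realized visits. Theorem \ref{thm:sa} carries that idea to adaptive chains and moving targets. \cite{peng} shows that TD-learning on a fixed chain is minimax optimal up to logarithms, by reversing the chain in time.

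Changing behaviour policies are treated by \cite{nanda} and \cite{singh}, but there the fixed point does not move. The bound of \cite{singh} covers general norms and growing hitting times, and carries a factor $T^{2\gamma_\pi}$. For moving targets, a cube-root balance of noise and drift is familiar from stochastic optimization \citep{besbes}. \cite{khodadadian} bounds the cumulative error of synchronous TD-learning, given a simulator and a common stationary distribution. That paper proves lower bounds for a scalar Gaussian model and leaves the single-trajectory problem for further work. We know of no earlier minimax rate for this problem.

Several of our tools are standard. For the Poisson equation with a changing kernel, see \cite{benveniste}. The Bellman equation for the variance is due to \cite{sobel}. Its use in sharp error bounds, and lower bounds that perturb a holding probability, follow \cite{azar}. \cite{wang} study the effect of mixing on supremum-norm and span errors for a static model with a simulator. Correcting the common level of a value function by an average TD error is related to the reward centering of \cite{naik}.

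\subsection{Outline.}
Section \ref{sec:model} sets out the model. Section \ref{sec:adiabatic} proves the adiabatic theorem for visit counts. Section \ref{sec:sa} applies it to stochastic approximation, and Section \ref{sec:rl} to TD-learning and $Q$-learning. Section \ref{sec:minimax} establishes the minimax rate. Supporting results are proved in the appendix.

\section{Model and Assumptions.}\label{sec:model}

\subsection{Mathematical Definitions and Notation.}
The state space $\X$ has $n\ge2$ elements. Functions are column vectors and distributions are row vectors. Inequalities, squares and absolute values of vectors are entrywise. We write $\bm e_x$ for a unit vector, $\bm 1$ for the constant vector and $\spn(f)=\max f-\min f$. Total variation distance is $\|\lambda-\lambda'\|=\frac12\sum_x|\lambda(x)-\lambda'(x)|$, and $\|P-\tilde P\|$ is its maximum over corresponding rows. We often use
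\[
|(\lambda-\lambda')f|\le\|\lambda-\lambda'\|\spn(f).
\]

The symbols $O$, $o$, $\tilde O$ and the phrase ``for large $T$'' refer to $T\to\infty$, and $\tilde O$ hides powers of $\log T$. They may depend on the numerical parameters, such as $n,\beta,\rho$ and the constants in $\alpha_t,\phi_t,\mu_t$. They are uniform over the matrices and rewards. A \emph{universal} constant depends on nothing. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(T^{-k})$ for every $k$. When we intersect polynomially many such events, their failure bounds are uniform.

\subsection{Markov chains}
The coefficient of ergodicity is $\rho(P)=\max_{x,x'}\|P_{x\cdot}-P_{x'\cdot}\|$. For irreducible $P,\tilde P$ with stationary distributions $\pi,\tilde\pi$, it satisfies \citep{seneta88,seneta06}
\begin{equation}\label{eq:dob}
\|\lambda P-\lambda'P\|\le\rho(P)\|\lambda-\lambda'\|,\qquad
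\spn(Pf)\le\rho(P)\spn(f),\qquad
\|\pi-\tilde\pi\|\le\frac{\|P-\tilde P\|}{1-\rho(P)}.
\end{equation}
We let $\kappa(P)$ be the least constant such that $\spn(f)\le\kappa(P)\spn(f-Pf)$ for all $f$. This is the condition number of \cite{seneta93}.

Let $(\F_t:t\ge1)$ be a filtration. The state $\hat x_t$ and the irreducible transition matrix $P^{(t)}$ are $\F_t$-measurable, and
\[
\Prob(\hat x_{t+1}=y\mid\F_t)=P^{(t)}_{\hat x_ty}.
\]
We call this general model \emph{adaptive}. It is \emph{predetermined} if the matrices are deterministic, as in \cite{walton}. Let $\pi^{(t)}$ be the stationary distribution of $P^{(t)}$ and $p_t$ the law of $\hat x_t$. We always assume that, almost surely,
\begin{equation}\label{eq:A}
\min_x\pi^{(t)}(x)\ge\mu_t:=C_\pi t^{-\gamma_\pi},\qquad
\|P^{(t+1)}-P^{(t)}\|\le\phi_t:=C_Pt^{-\gamma_P},
\end{equation}
where $C_\pi,C_P,\gamma_P>0$ and $0\le\gamma_\pi<1$. Learning rates are
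\[
\alpha_t=\min\{1,C_\alpha t^{-\gamma_\alpha}\},\qquad C_\alpha,\gamma_\alpha>0,\qquad\gamma_\alpha+\gamma_\pi<1 .
\]
In particular, $\alpha_T\le\alpha_t\le2\alpha_T$ for $T/2\le t\le T$. We write $a_t(x)=\alpha_t\I[\hat x_t=x]$.

\subsection{Tabular Temporal Difference Learning}
Let $\beta\in(0,1)$ and normalize rewards so that $r:\X\to[0,1]$. The target $R_t^\star=(I-\beta P^{(t)})^{-1}r$ is the fixed point of $F_tR=r+\beta P^{(t)}R$. Starting from $R_1\in[0,H]^\X$, TD(0) changes only the visited coordinate:
\begin{equation}\label{eq:td}
R_{t+1}(\hat x_t)=R_t(\hat x_t)+\alpha_t\big[r(\hat x_t)+\beta R_t(\hat x_{t+1})-R_t(\hat x_t)\big].
\end{equation}

\subsection{Tabular Q-learning}
Here $\hat x_t=(\hat s_t,\hat a_t)$ is a state-action pair. The iterate $Q_t$ obeys \eqref{eq:td} with $\max_aQ_t(\hat s_{t+1},a)$ as the value of the next state. The target $Q_t^\star$ is the fixed point of
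\[
F_tQ(x)=r(x)+\beta\sum_{(s',a')}P^{(t)}_{x,(s',a')}\max_aQ(s',a).
\]
For both algorithms $F_t$ is a $\beta$-contraction in $\|\cdot\|_\infty$, and the iterates and targets stay in $[0,H]^\X$.

\section{Adiabatic Theorem for Visit Counts}\label{sec:adiabatic}

Walton's adiabatic theorem compares the law of $\hat x_t$ with $\pi^{(t)}$. We instead control the number of visits
\[
N_{s,t}(x)=\#\{s\le u<t:\hat x_u=x\}.
\]
The proof uses the following facts about hitting times.

\begin{proposition}\label{prop:h}
Let $P,\tilde P$ be irreducible and fix $x\in\X$. Let $h(y)$ be $\pi(x)$ times the expected time to hit $x$ from $y$ under $P$, with $h(x)=0$. Define $\tilde h$ likewise for $\tilde P$.\\
a) $\kappa(P)<\infty$, and $\kappa(P)\le1/(1-\rho(P))$.\\
b) $Ph-h=\bm e_x-\pi(x)\bm1$ and $0\le h\le\kappa(P)$.\\
c) $\|h-\tilde h\|_\infty\le2\kappa(P)\kappa(\tilde P)\|P-\tilde P\|$.
\end{proposition}

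\begin{theorem}\label{thm:visits}
In the adaptive model, let $s<t$. Suppose the constant $\kappa$ satisfies $\kappa(P^{(u)})\le\kappa$ for $s\le u\le t$, and $4\kappa^2\phi_s\le\mu_t$. Then, for all $x\in\X$ and $m\ge0$,
\[
\Prob\big(N_{s,t}(x)\le m\mid\F_s\big)\le2\exp\Big\{\frac{m-\mu_t(t-s)/4}{\kappa}\Big\}.
\]
\end{theorem}

In words, a controller that sees the whole past, but must move slowly, cannot keep the chain away from any state. The visit frequency remains at least of order $\mu_t$.

\begin{proof}
Let $h_u$ be the function of Proposition \ref{prop:h} for $P^{(u)}$, and put $f_u=1+h_u/\kappa$, so that $1\le f_u\le2$. Part c) gives $\|h_{u+1}-h_u\|_\infty\le\mu_t/2$ pathwise. By part b),
\begin{align*}
\E[f_{u+1}(\hat x_{u+1})\mid\F_u]
&\le f_u(\hat x_u)+\frac{\I[\hat x_u=x]-\mu_t/2}{\kappa}\\
&\le f_u(\hat x_u)\exp\Big\{\frac{\I[\hat x_u=x]-\mu_t/4}{\kappa}\Big\}.
\end{align*}
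Hence $f_u(\hat x_u)\exp\{(\mu_t(u-s)/4-N_{s,u}(x))/\kappa\}$ is a supermartingale. It follows that $\E[e^{-N_{s,t}(x)/\kappa}\mid\F_s]\le2e^{-\mu_t(t-s)/(4\kappa)}$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Discounted Reward Processes}
The next lemma is the source of the dependence on $H$ and $S$ in Sections \ref{sec:rl} and \ref{sec:minimax}. Note that $1\le S\le H$.

\begin{lemma}\label{lem:value}
Let $\rho(P)\le\rho$, and let $\tilde P$ be any transition matrix. Put $G=(I-\beta P)^{-1}$, $V=Gr$, $v=V-\min V$ and $\sigma^2(x)=\beta^2\Var_{P_{x\cdot}}(V)$.\\
a) $\spn(Gf)\le S\spn(f)$ for all $f$, so $0\le v\le S$. Also $\|(I-\beta\tilde P)^{-1}r-V\|_\infty\le HS\|\tilde P-P\|$.\\
b) $\sigma^2\le2S\bm1-(I-\beta P)v^2$, and $\beta^2\Var_{\tilde P_{x\cdot}}(V)\le\sigma^2(x)+S^2\|\tilde P-P\|$.\\
c) If $g=(\bm e_x-\bm e_{x'})^\top G$, then $\|g\|_\infty\le S$ and $\sum_yg(y)^2(\sigma^2(y)+1)\le8S^3$.
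\end{lemma}

\section{Asynchronous Stochastic Approximation}\label{sec:sa}

Let $F_t$ be an $\F_t$-measurable $\beta$-contraction in $\|\cdot\|_\infty$ whose fixed point satisfies $\|R_{t+1}^\star-R_t^\star\|_\infty\le K\phi_t$. Consider
\begin{equation}\label{eq:sa}
R_{t+1}(x)=R_t(x)+a_t(x)\big[F_tR_t(x)-R_t(x)+\epsilon_t\big],
\end{equation}
where $\epsilon_t$ is $\F_{t+1}$-measurable, $\E[\epsilon_t\mid\F_t]=0$ and $|\epsilon_t|\le\epsilon_{\max}$. Let $R_{\max}$ bound $\|R_t\|_\infty$ and $\|R^\star_t\|_\infty$. Walton starts from zero and assumes $\|F_tR\|_\infty\le\beta\|R\|_\infty+F_{\max}$; in that case induction allows $R_{\max}=H(F_{\max}+\epsilon_{\max})$. Write $\Delta_t=R_t-R_t^\star$.

\begin{theorem}\label{thm:sa}
In the adaptive model, let $T\ge2$ and $\delta\in(0,1)$. Suppose that $\kappa(P^{(t)})\le\kappa$ for $T/2\le t\le T$, and that $4\kappa^2\phi_{T/2}\le\mu_T$. Put
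\[
\ell=\log\frac{4nT}\delta,\qquad L=\Big\lceil\frac4{\mu_T}\Big(\frac1{\alpha_T}+\kappa\ell\Big)\Big\rceil .
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\Delta_T\|_\infty\le2R_{\max}\exp\Big\{-\frac1{2H}\Big\lfloor\frac T{2L}\Big\rfloor\Big\}
+2H\epsilon_{\max}\sqrt{\alpha_T\ell}+2HKL\phi_{T/2}.
\end{equation}
\end{theorem}

The three terms are the initial condition, the noise and the lag behind the target. For fixed $\kappa$ and $\delta=T^{-2}$, the first decays faster than any power of $T$. The second involves neither $\mu_T$ nor $\kappa$: a rare state is corrected less often, but it receives noise less often in the same proportion. The third has order $\phi_T/(\alpha_T\mu_T)$.

If $\gamma_P>\gamma_\alpha+\gamma_\pi$, then $4\kappa^2\phi_{T/2}\le\mu_T$ for large $T$. We obtain \eqref{eq:new}, and $\Delta_T\to0$ almost surely by the Borel--Cantelli lemma. Under Walton's hypotheses we may take $\kappa=1/(1-\rho)$. The theorem also allows $\kappa$ to grow with $T$.

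The proof uses Lemma \ref{lem:compare}, which is stated after it.

\begin{proof}
Let $J=\lfloor T/(2L)\rfloor$ and $s=T-JL\ge T/2$. The bound is trivial if $J=0$. Otherwise, cut $[s,T)$ into $J$ blocks of length $L$. By Theorem \ref{thm:visits}, every state is visited more than $1/\alpha_T$ times in every block, except with probability at most $2nJe^{-\ell}\le\delta/2$. On that event $\sum_ta_t(x)\ge1$ over each block.

Define $W_s=0$ and $W_{t+1}(x)=(1-a_t(x))W_t(x)+a_t(x)\epsilon_t$. Put $\lambda=\sqrt{\ell/\alpha_T}/\epsilon_{\max}$. Since $a=a_t(x)\le\min\{1,2\alpha_T\}$, Hoeffding's lemma and convexity give
\[
\E[e^{\pm\lambda W_{t+1}(x)}\mid\F_t]\le e^{\pm(1-a)\lambda W_t(x)+a\ell}\le(1-a)e^{\pm\lambda W_t(x)}+ae^\ell .
\]
As $\sum_xa_t(x)\le1$, the process $\sum_x\cosh(\lambda W_t(x))+(T-t)e^\ell$ is a nonnegative supermartingale on $[s,T]$. Its initial value is at most $nTe^\ell$. With $w=2\epsilon_{\max}\sqrt{\alpha_T\ell}$, the maximal inequality gives
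\[
\Prob\Big(\max_{s\le t\le T}\|W_t\|_\infty\ge w\Big)\le\frac{nTe^\ell}{\cosh(2\ell)}\le\frac\delta2 .
\]
Finally,
\[
\Delta_{t+1}(x)=(1-a_t(x))\Delta_t(x)+a_t(x)[F_tR_t-F_tR_t^\star](x)+a_t(x)\epsilon_t+[R_t^\star-R_{t+1}^\star](x).
\]
Lemma \ref{lem:compare} with $d=K\phi_{T/2}$ now gives \eqref{eq:main}.
\end{proof}

\subsection{Lemma for Theorem \ref{thm:sa}}
The following comparison is deterministic.

\begin{lemma}\label{lem:compare}
Let $T=s+JL$. Suppose $a_t(x)\in[0,1]$ and, for every $x$, $\sum_ta_t(x)\ge1$ over each of the $J$ consecutive blocks of length $L$ in $[s,T)$. Let $W_s=0$ and
\begin{align*}
z_{t+1}(x)&=(1-a_t(x))z_t(x)+a_t(x)c_t(x)+\zeta_t(x)+b_t(x),\\
W_{t+1}(x)&=(1-a_t(x))W_t(x)+\zeta_t(x).
\end{align*}
If $\|c_t\|_\infty\le\beta\|z_t\|_\infty$, $\|b_t\|_\infty\le d$ and $\|W_t\|_\infty\le w$ throughout, then
\[
\|z_T\|_\infty\le e^{-J/(2H)}\|z_s\|_\infty+Hw+2HLd .
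\]
\end{lemma}

\section{Application to Tabular Reinforcement Learning}\label{sec:rl}

\subsection{Temporal Difference Learning}
TD(0) is \eqref{eq:sa} with $\epsilon_t=\beta[R_t(\hat x_{t+1})-P^{(t)}R_t(\hat x_t)]$ and $R_{\max}=\epsilon_{\max}=H$. If $\rho(P^{(t)})\le\rho$, Lemma \ref{lem:value} allows $K=HS$. Theorem \ref{thm:sa} therefore covers adaptive policies. For predetermined policies we can do better.

\begin{theorem}\label{thm:td}
In the predetermined model, suppose that $\rho(P^{(t)})\le\rho<1$ for all $t$ and that $\gamma_P>\gamma_\alpha+\gamma_\pi$. For large $T$ and every $\delta\in[1/T,1)$, TD(0) satisfies, with probability at least $1-\delta$,
\[
\|\Delta_T\|_\infty\le6\sqrt{HS\alpha_T\log(4n/\delta)}+\frac{18H^2S\phi_{T/2}}{\alpha_T\mu_T}.
\]
Moreover, $\E\|\Delta_T\|_\infty\le13\sqrt{HS\alpha_T\log n}+18H^2S\phi_{T/2}/(\alpha_T\mu_T)$.
\end{theorem}

The factor $H^2\sqrt{\log T}$ in the noise term has become $\sqrt{HS}$. To prove this, we pass the noise through the mean dynamics, where its variance telescopes. We then show that the randomness of the visits adds only $\tilde O(\alpha_T)$, however rare a state is. Lemmas \ref{lem:freedman} and \ref{lem:lag} are stated in Section \ref{sec:lemmas}.

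\begin{proof}
Write $\alpha=\alpha_T$, $\mu=\mu_T$, $\phi=\phi_{T/2}$ and $\tau=\lceil\log^2T\rceil$. Note that $\phi=o(\alpha\mu)$. Put $L=\lceil8/(\alpha\mu)\rceil$, $J=\lfloor T/(2L)\rfloor$ and $s=T-JL$. Then $J$ grows as a power of $T$. Let $v_t,\sigma_t^2$ be the functions of Lemma \ref{lem:value} for $P^{(t)}$, and set $B_t=I-\beta P^{(t)}$ and $D_t=\operatorname{diag}(p_t)$.

\medskip\noindent\emph{Step 1: preliminary bounds.}
By \eqref{eq:dob}, $\|p_{t+1}-\pi^{(t+1)}\|\le\rho\|p_t-\pi^{(t)}\|+\phi_t/(1-\rho)$. This gives Walton's estimate $\|p_t-\pi^{(t)}\|=O(\phi_t)$, so $p_t\ge\mu/2$ on $[s,T]$. By Theorem \ref{thm:visits}, the block condition of Lemma \ref{lem:compare} holds w.o.p. Theorem \ref{thm:sa}, applied at each time in $[s,T]$ with failure probability $e^{-\tau}$, gives $\max_{s\le t\le T}\|\Delta_t\|_\infty=o(1)$ w.o.p. Hence, w.o.p.,
\begin{equation}\label{eq:condvar}
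\E[\epsilon_t^2\mid\F_t]\le(\sigma_t(\hat x_t)+\|\Delta_t\|_\infty)^2\le\sigma_t^2(\hat x_t)+1,\qquad s\le t\le T.
\end{equation}
Next let $\mathcal I\subset[s,T]$ be an interval, let $0\le f_u\le O(\alpha)$ be deterministic functions, and let $c_u\in[-1,1]$ be $\F_{u-\tau}$-measurable. Lemma \ref{lem:lag} with $q=\sqrt\alpha$ gives, w.o.p.,
\begin{equation}\label{eq:avg}
\Big|\sum_{u\in\mathcal I}c_u\big(f_u(\hat x_u)-p_uf_u\big)\Big|\le\tilde O(\sqrt\alpha)\Big(1+\sum_{u\in\mathcal I}p_uf_u\Big).
\end{equation}

\noindent\emph{Step 2: the noise under the mean dynamics.}
Let $U_s=0$ and $U_{t+1}=(I-\alpha_tD_tB_t)U_t+\alpha_t\epsilon_t\bm e_{\hat x_t}$. Define $\Phi_{t,t}=I$ and $\Phi_{t,u}=\Phi_{t,u+1}(I-\alpha_uD_uB_u)$. These matrices are deterministic and nonnegative, with row sums at most $(1-\alpha\mu/(2H))^{t-u}$. For fixed $t$ and $x$,
\[
U_t(x)=\sum_{u=s}^{t-1}\alpha_u\Phi_{t,u+1}(x,\hat x_u)\epsilon_u
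\]
is a sum of martingale differences bounded by $2\alpha H$. By \eqref{eq:condvar}, the sum $\Sigma$ of their conditional variances is w.o.p.\ at most $2\alpha\sum_uf_u(\hat x_u)$, where
\[
f_u(y)=\alpha_u\Phi_{t,u+1}(x,y)(\sigma_u^2(y)+1).
\]
Put $\psi_u=3HS\bm1-v_u^2$. By Lemma \ref{lem:value}, we have $0\le\psi_u\le3HS$, $\sigma_u^2+1\le B_u\psi_u$ and $\|\psi_{u+1}-\psi_u\|_\infty=O(\phi)$. Since $\Phi_{t,u+1}\alpha_uD_uB_u=\Phi_{t,u+1}-\Phi_{t,u}$, summation by parts gives
\[
\sum_{u=s}^{t-1}p_uf_u\le\Big[\psi_t-\Phi_{t,s}\psi_s+\sum_{u=s}^{t-1}\Phi_{t,u+1}(\psi_u-\psi_{u+1})\Big](x)\le3HS+O\Big(\frac\phi{\alpha\mu}\Big).
\]
By \eqref{eq:avg}, $\Sigma\le7HS\alpha$ w.o.p. For $0<\ell\le\tau$, apply Lemma \ref{lem:freedman} with $\lambda=\sqrt{\ell/(7HS\alpha)}$, which is at most $1/(2\alpha H)$ for large $T$. This gives
\begin{equation}\label{eq:U}
\Prob\big(|U_t(x)|\ge2\sqrt{7HS\alpha\ell},\ \Sigma\le7HS\alpha\big)\le2e^{-\ell}.
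\end{equation}

\noindent\emph{Step 3: the remainder.}
Let $z_t=\Delta_t-U_t$ and $g_t=B_tU_t$, with $g_t=0$ for $t<s$. Then
\[
z_{t+1}(x)=(1-a_t(x))z_t(x)+a_t(x)\beta P^{(t)}z_t(x)+\zeta_t(x)+[R^\star_t-R^\star_{t+1}](x),
\]
where $\zeta_t(x)=(\alpha_tp_t(x)-a_t(x))g_t(x)$. By \eqref{eq:U} with $\ell=\tau$, there is a deterministic $\Gamma=\tilde O(\sqrt\alpha)$ that w.o.p.\ bounds all $\|U_t\|_\infty$ and $\|g_t\|_\infty$. On this event the recursion for $U$ gives $\|g_{t+1}-g_t\|_\infty=O(\alpha)$, and so $\|g_t-g_{t-\tau}\|_\infty=\tilde O(\alpha)$.

Apply \eqref{eq:avg} twice with $f_u=\alpha_u\bm e_x$. Taking $c_u=1$ shows that
\[
\sum_{u\in\mathcal I}\alpha_up_u(x)\le1+2\sum_{u\in\mathcal I}a_u(x).
\]
Taking $c_u=g_{u-\tau}(x)/\Gamma$, truncated to $[-1,1]$, bounds $\sum_{\mathcal I}\zeta_u(x)$ with $g_{u-\tau}$ in place of $g_u$. That replacement costs at most $\tilde O(\alpha)\sum_{\mathcal I}(\alpha_up_u(x)+a_u(x))$. Thus, w.o.p., for all $x$ and all intervals $\mathcal I\subset[s,T)$,
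\[
\Big|\sum_{u\in\mathcal I}\zeta_u(x)\Big|\le\eta\Big(1+\sum_{u\in\mathcal I}a_u(x)\Big),\qquad\eta=\tilde O(\alpha).
\]
The process $W$ of Lemma \ref{lem:compare} is $W_t(x)=\sum_{u=s}^{t-1}\omega_u\zeta_u(x)$, where $\omega_u=\prod_{k=u+1}^{t-1}(1-a_k(x))$. The weights $\omega_u$ are nondecreasing, so the sets $\{u:\omega_u>\theta\}$ are intervals. Also $\sum_u\omega_ua_u(x)\le1$, by telescoping. Hence
\[
|W_t(x)|\le\int_0^1\Big|\sum_{u:\,\omega_u>\theta}\zeta_u(x)\Big|\,d\theta\le\eta\Big(1+\sum_u\omega_ua_u(x)\Big)\le2\eta .
\]
Lemma \ref{lem:compare}, with $d=HS\phi$ and $L\le9/(\alpha\mu)$, gives $\|z_T\|_\infty\le\tilde O(\alpha)+18H^2S\phi/(\alpha\mu)$ w.o.p.

Combine this with \eqref{eq:U} at $t=T$, taking $\ell=\log(4n/\delta)$ and a union bound over $x$. Since $2\sqrt7<6$, the first claim follows. Integrating it over $\delta$ and using $\|\Delta_T\|_\infty\le H$ bounds the expectation by the lag term plus $6\sqrt{HS\alpha(1+\log4n)}+H/T$. This gives the second claim.
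\end{proof}

For lower bounds, the chain must be allowed to move fast enough for a stationary probability to follow $\mu_t$. We assume
\begin{equation}\label{eq:C}
8n\mu_1\le1\qquad\text{and}\qquad8n(\mu_t-\mu_{t+1})\le\phi_t\quad\text{for all }t.
\end{equation}
If $\gamma_\pi=0$ or $\gamma_P\le1+\gamma_\pi$, this only requires $C_\pi$ to be small enough. The remaining exponents are degenerate. Indeed, if $\gamma_P>1+\gamma_\pi$ and $\rho(P^{(t)})\le\rho<1$, then \eqref{eq:dob} gives $\pi^{(t)}\ge\mu_s-O(s^{1-\gamma_P})>0$ for a large fixed $s$ and all $t\ge s$. So \eqref{eq:A} then holds with $\gamma_\pi=0$ and a smaller $C_\pi$.

\begin{theorem}\label{thm:sharp}
Let $n=3$ and $\beta,\rho\in(0,1)$, and assume \eqref{eq:C}. For every learning rate of Section \ref{sec:model}, there is a predetermined model with $\rho(P^{(t)})\le\rho$ in which TD(0) satisfies
\[
\limsup_{T\to\infty}\frac{\E\|\Delta_T\|_\infty}{\varepsilon_T}>0,\qquad\text{where}\qquad
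\varepsilon_T=\min\Big\{1,\sqrt{\alpha_T}+\frac{\phi_T}{\alpha_T\mu_T}\Big\}.
\]
\end{theorem}

So the order in Theorem \ref{thm:td} is exact. If $\gamma_P\le\gamma_\alpha+\gamma_\pi$, then $\varepsilon_T$ is bounded away from zero, and $\Delta_T$ does not tend to zero in probability.

\begin{proof}
Take $\X=\{0,1,2\}$ and $r=\bm e_1$. The rows of $P^{(t)}$ are
\[
P^{(t)}_{0\cdot}=P^{(t)}_{1\cdot}=\Big(\frac{1-\mu_t}2,\frac{1-\mu_t}2,\mu_t\Big),\qquad
P^{(t)}_{2\cdot}=\Big(\frac{1-\mu_t}2-\theta_t,\frac{1-\mu_t}2+\theta_t,\mu_t\Big).
\]
Let $\bar\theta=\min\{\rho,1/4\}$. For each large power of two $T$, put $N=\lfloor\bar\theta\min\{1/\phi_T,1/(\alpha_T\mu_T)\}\rfloor$, so that $N\to\infty$ and $N=o(T)$. Let $\theta_t$ rise from zero by $\phi_{2T}/2$ per step on $[T-N,T]$, and then return to zero at the same speed. At other times $\theta_t=0$. Then $\rho(P^{(t)})=\theta_t\le\bar\theta$. All entries are at least $\mu_t$, and \eqref{eq:A} follows using \eqref{eq:C}. The Bellman equation gives
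\[
R_t^\star(0)=\beta H\big[\tfrac12-\mu_t(\tfrac12-\beta\theta_t)\big],\qquad R_t^\star(1)=R_t^\star(0)+1,\qquad R_t^\star(2)=R_t^\star(0)+\beta\theta_t .
\]
Suppose, for a contradiction, that $\E\|\Delta_t\|_\infty=o(\varepsilon_t)$.

First let $\gamma_P-\gamma_\alpha-\gamma_\pi\le\gamma_\alpha/2$. On $[T-N,T]$ the target $R^\star_t(2)$ rises by at least $\beta N\phi_{2T}/2$, which has order $\varepsilon_T$. We have $\Prob(\hat x_t=2\mid\F_{t-1})=\mu_{t-1}$ and $\|\Delta_t\|_\infty\le\|\Delta_{t-1}\|_\infty+O(\alpha_t+\phi_t)$. Since $\alpha_t+\phi_t=o(\varepsilon_t)$,
\[
\big|\E[R_T(2)-R_{T-N}(2)]\big|\le2\sum_{t=T-N}^{T-1}\E\big[a_t(2)\|\Delta_t\|_\infty\big]=N\alpha_T\mu_T\,o(\varepsilon_T)=o(\varepsilon_T).
\]
So the errors at times $T-N$ and $T$ cannot both be $o(\varepsilon_T)$.

Otherwise $\varepsilon_T\sim\sqrt{\alpha_T}$ and $\phi_T/\alpha_T=o(\sqrt{\alpha_T})$. Put $M=\lceil1/\alpha_T\rceil$ and
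\[
Z=\sum_{t=T-M}^{T-1}a_t(0)\xi_t,\qquad\xi_t=\beta\big[R_t^\star(\hat x_{t+1})-P^{(t)}R_t^\star(\hat x_t)\big].
\]
Summing $R_{t+1}(0)-R_t(0)=a_t(0)[\xi_t+\beta\Delta_t(\hat x_{t+1})-\Delta_t(0)]$ gives
\[
\E|Z|\le o(\sqrt{\alpha_T})+O(M\phi_T)=o(\sqrt{\alpha_T}).
\]
However, $p_t(0)$ and the conditional variance of $\xi_t$ are bounded away from zero, so $\E Z^2\ge c\alpha_T$ for some $c>0$. The Azuma--Hoeffding inequality gives $\E Z^4=O(\alpha_T^2)$. By H\"older's inequality, $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}$, which is at least of order $\sqrt{\alpha_T}$. This is again a contradiction.
\end{proof}

\subsection{Q-Learning}
$Q$-learning is \eqref{eq:sa} with $R_{\max}=\epsilon_{\max}=H$. Since $\|F_{t+1}Q_t^\star-F_tQ_t^\star\|_\infty\le H\phi_t$, the contraction property allows $K=H^2$.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:sa}, with probability at least $1-\delta$,
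\[
\|Q_T-Q_T^\star\|_\infty\le2He^{-\lfloor T/(2L)\rfloor/(2H)}+2H^2\sqrt{\alpha_T\ell}+2H^3L\phi_{T/2}.
\]
If only the behaviour policy changes, then $Q_t^\star$ is constant and the last term may be dropped.
\end{corollary}

TD(0) is $Q$-learning with one action, so by Theorem \ref{thm:sharp} the powers of $T$ are in general optimal.

\subsection{Lemmas for Theorem \ref{thm:td}}\label{sec:lemmas}
The first lemma is a form of the inequality of \cite{freedman}. The second combines it with the splitting into residue classes used by \cite{qu}.

\begin{lemma}\label{lem:freedman}
Let $M$ be a finite sum of martingale differences bounded in absolute value by $b$, and let $\Sigma$ be the sum of their conditional variances. If $0<\lambda\le1/b$, then $\E e^{\pm\lambda M-\lambda^2\Sigma}\le1$. Hence $\Prob(|M|\ge\lambda\Sigma+\ell/\lambda)\le2e^{-\ell}$ for all $\ell>0$.
\end{lemma}

\begin{lemma}\label{lem:lag}
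In the predetermined model with $\rho(P^{(t)})\le\rho$, let $\tau\ge1$ be an integer, $\mathcal I\subset(\tau,T]$ an interval and $q\in(0,1]$. Let $f_u:\X\to[0,b]$ be deterministic, and let $c_u\in[-1,1]$ be $\F_{u-\tau}$-measurable. With probability at least $1-2\tau e^{-\tau}$,
\[
\Big|\sum_{u\in\mathcal I}c_u(f_u(\hat x_u)-p_uf_u)\Big|\le q\sum_{u\in\mathcal I}p_uf_u+\frac{b\tau^2}q+2bT\rho^\tau .
\]
\end{lemma}

\section{The Minimax Tracking Error}\label{sec:minimax}

An estimator $\hat R$ is any function of $r$, the numerical parameters and $\hat x_1,\dots,\hat x_T$. Define
\[
\mathcal E_T^{\rm pre}=\inf_{\hat R}\sup\E\big\|\hat R-(I-\beta P^{(T)})^{-1}r\big\|_\infty ,
\]
where the supremum is over $r\in[0,1]^\X$ and all predetermined models that satisfy \eqref{eq:A} and $\rho(P^{(t)})\le\rho$. Define $\mathcal E_T^{\rm ad}$ in the same way with adaptive models. Recall $\Lambda_T$ from \eqref{eq:Lambda}.

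\begin{theorem}\label{thm:minimax}
There are universal constants $c,C>0$ such that the following holds. Let $n\ge2$, $\beta,\rho\in[1/2,1)$ and $2\gamma_P+\gamma_\pi<3$, and assume \eqref{eq:C}.\\
a) If $\gamma_P\le\gamma_\pi$, then $\liminf_T\mathcal E_T^{\rm pre}>0$.\\
b) If $\gamma_P>\gamma_\pi$, then for large $T$
\[
c\Lambda_T\le\mathcal E_T^{\rm pre}\le\mathcal E_T^{\rm ad}\le C\Lambda_T .
\]
c) If $\gamma_P>\gamma_\pi$, take $\alpha_t=\min\{1,(H^3S\phi_t^2/(\mu_t^2\log n))^{1/3}\}$. For large $T$, TD(0) satisfies $\E\|\Delta_T\|_\infty\le C(H/S)\Lambda_T$ in all these predetermined models. If $\rho\ge\beta$, then $H/S\le2$.
\end{theorem}

Part a) says that no method can track if the rarest rows change appreciably between visits. In part b), the horizon $H$ and the rarity $1/\mu_T$ never multiply each other. The first term of $\Lambda_T$ is the cost of tracking the common level of $R_T^\star$, for which every transition is useful. The second is the cost of tracking differences between states, which stays bounded as $\beta\to1$. Allowing the policy to depend on the past costs only a constant factor.

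The condition $2\gamma_P+\gamma_\pi<3$ says that the learning rate in part c) satisfies $\gamma_\alpha+\gamma_\pi<1$. When it fails, the lag in \eqref{eq:new} is negligible against the noise for every admissible learning rate.

\begin{proof}
\emph{Lower bounds.} Let $\X=\{0,\dots,n-1\}$, $r(x)=\I[x\ne0]$ and $\hat x_1=0$. Put $q=1/S\le3/4$. We use matrices
\[
P^{(t)}_{xy}=(1-q_t(x))\I[y=x]+q_t(x)\nu_t(y)
\]
in two families of models, each indexed by $j=0,\dots,M$.
\begin{itemize}
\item In family A, $M=n-1$ and $\nu_t(x)=2\mu_t$ for $x\ge1$.
\item In family B, $M=1$, $\nu_t(1)=1/2$ and $\nu_t(x)=2\mu_t$ for $x\ge2$.
\end{itemize}
The remaining mass is at $0$, and $\nu_t(0)\ge1/4$ by \eqref{eq:C}. In model $0$, $q_t\equiv q$. Model $j\ge1$ differs only in $q_t(j)$, which rises linearly from $q$ to $q+\theta$ on $[T-N,T]$ and then stays there. Here
\[
\theta=\min\Big\{\theta_0,\Big(\frac{\phi_T\log2M}{80S\nu_T(1)}\Big)^{1/3}\Big\},\qquad N=\Big\lceil\frac{2\theta}{\phi_T}\Big\rceil,
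\]
and $\theta_0\le\min\{q,1/4\}$ is a small positive constant depending on $\beta,\rho$. For large $T$, $N\le3\theta/\phi_T=O(\phi_T^{-2/3}\mu_T^{-1/3})=o(T)$.

These models are admissible. Every row dominates $q\nu_t$, so $\rho(P^{(t)})\le1-q\le\rho$. The stationary distribution is proportional to $\nu_t(x)/q_t(x)$, so it is at least $\nu_t/2\ge\mu_t$. In one step the matrix moves by at most $2n(\mu_t-\mu_{t+1})+\phi_t/2\le\phi_t$.

Let $P_j$ and $V_j$ be the matrix and the target at time $T$ in model $j$. Put $\nu=\nu_T$ and $\bar S=1/(1-\beta+\beta q)$. Since $1-\beta\le q$, we have $S/2\le\bar S\le S$. Also
\[
(I-\beta P_0)^{-1}=\bar SI+(H-\bar S)\bm1\nu,\qquad P_j-P_0=\theta\bm e_j(\nu-\bm e_j^\top).
\]
Therefore, for $j\ge1$,
\[
V_j-V_0=\beta(I-\beta P_j)^{-1}(P_j-P_0)V_0=-\beta\theta\nu(0)\bar S\big[\bar S\bm e_j+(H-\bar S)\nu(j)\bm1\big]+O(\theta^2),
\]
where the last constant depends only on $\beta$. If $\theta_0$ is small enough, the targets are pairwise at least $D$ apart in $\|\cdot\|_\infty$. Here $D=\theta S^2/40$ in family A and $D=\theta HS/40$ in family B.

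Let $\Prob_j$ be the law of the data. In model $j\ge1$, $p_{t+1}(j)\le(1-q)p_t(j)+2q\nu_t(j)$. Hence $p_t(j)\le3\nu_T(1)$ on $[T-N,T]$ for large $T$. By data processing, the relative entropy of row $j$ with respect to model $0$ is at most that of Bernoulli$(q_t(j))$ with respect to Bernoulli$(q)$. This is at most $\theta^2/(q(1-q))\le4S\theta^2$. The chain rule gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(\Prob_j\|\Prob_0)\le12S\nu_T(1)N\theta^2\le\tfrac{36}{80}\log2M .
\end{equation}
The events $A_j=\{\|\hat R-V_j\|_\infty<D/2\}$ are disjoint. If $\Prob_j(A_j)\ge3/4$ for all $j$, then $\Prob_0(A_j)\le1/(4M)$ for some $j\ge1$. Data processing would then give
\[
\mathrm{KL}(\Prob_j\|\Prob_0)\ge\tfrac34\log4M-\log2\ge\tfrac12\log2M,
\]
contrary to \eqref{eq:KL}. Hence $\mathcal E_T^{\rm pre}\ge D/8$.

If $\gamma_P\le\gamma_\pi$, then $\theta$ is bounded away from zero in family A, which proves a). If $\gamma_P>\gamma_\pi$, then $\theta<\theta_0$ for large $T$. Families B and A then give the first and second terms of $\Lambda_T$, respectively.

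\medskip\noindent\emph{The estimator.}
Let $\gamma_P>\gamma_\pi$, and consider an adaptive model. Write $\mu=\mu_T$ and $\phi=\phi_{T/2}$. Since $\gamma_P<3/2$, we have $\phi\le3\phi_T$. Put
\[
m=\Big\lceil\Big(\frac{\mu^2\log n}{S\phi^2}\Big)^{1/3}\Big\rceil,\qquad N=\Big\lceil\frac{8m}\mu\Big\rceil,\qquad N'=\big\lceil(S\phi^2)^{-1/3}\big\rceil .
\]
All three grow as powers of $T$, while $N=o(T)$ and $N\phi\to0$. So, for large $T$, $H\le N'\le N\le T/2$ and $S^2N\phi\le1$.

Let $s=T-N$ and $s'=T-N'$. Row $x$ of $\hat P$ is the empirical law of the next state over the first $m$ visits to $x$ in $[s,T)$. If some state has fewer than $m$ visits, take $\hat P=I$. Define
\[
\hat V=(I-\beta\hat P)^{-1}r,\qquad
\hat R=\hat V+\frac H{N'}\sum_{t=s'}^{T-1}\big[r(\hat x_t)+\beta\hat V(\hat x_{t+1})-\hat V(\hat x_t)\big]\bm1 .
\]
This is the batch TD solution, recentred by its average TD error over a shorter window.

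\medskip\noindent\emph{Differences between states.}
Use the notation of Lemma \ref{lem:value} for the $\F_s$-measurable matrix $P=P^{(s)}$. For $s\le t<T$, let $\chi_t$ indicate that $t$ is one of the first $m$ visits to $\hat x_t$ in $[s,T)$. This variable is $\F_t$-measurable. Put
\[
\xi_t=\beta\big[V(\hat x_{t+1})-P^{(t)}V(\hat x_t)\big],\qquad Z=\frac1m\sum_{t=s}^{T-1}\chi_t\xi_t\bm e_{\hat x_t}.
\]
By Theorem \ref{thm:visits}, every state has at least $m$ visits w.o.p. By Lemma \ref{lem:freedman} with $\lambda=m^{-1/2}$, each sum $\sum_t\chi_t\I[\hat x_t=x](\I[\hat x_{t+1}=y]-P^{(t)}_{xy})$ is $\tilde O(\sqrt m)$ w.o.p. Also $\|P^{(t)}-P\|\le N\phi$. Thus, w.o.p.,
\[
\|\hat P-P\|\le\frac1{4S}\qquad\text{and}\qquad\|\beta(\hat P-P)V-Z\|_\infty\le SN\phi .
\]
We have $\hat V-V=\beta G(\hat P-P)V+\beta G(\hat P-P)(\hat V-V)$. On the above event, Lemma \ref{lem:value}a) gives
\begin{equation}\label{eq:span}
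\spn(\hat V-V)\le\spn(GZ)+2S^2N\phi+\tfrac12\spn(\hat V-V).
\end{equation}
Now $\spn(GZ)$ is the maximum of the $n^2$ martingale sums $gZ$, with $g$ as in Lemma \ref{lem:value}c). Their increments are at most $S^2/m$. By Lemma \ref{lem:value}b), $\E[\xi_t^2\mid\F_t]\le\sigma^2(\hat x_t)+1$. Each state contributes at most $m$ terms, so the conditional variances of $gZ$ sum to at most $8S^3/m$. Lemma \ref{lem:freedman} and Jensen's inequality give
\[
\E\spn(GZ)\le\frac{2\log n}\lambda+\frac{8\lambda S^3}m,\qquad0<\lambda\le\frac m{S^2}.
\]
For large $T$ we may take $\lambda=\sqrt{m\log n/(4S^3)}$. Since $\spn(\hat V-V)\le2H$ always, \eqref{eq:span} yields
\begin{equation}\label{eq:span2}
\E\spn(\hat V-V)\le16\sqrt{\frac{S^3\log n}m}+4S^2N\phi+O(T^{-1}).
\end{equation}

\noindent\emph{The common level.}
Define $V',v',\xi'_t$ as $V,v,\xi_t$, but from $P'=P^{(s')}$, and let $f=\hat V-V'$. By Lemma \ref{lem:value}a) and the identity $V'-V=\beta G(P'-P)V'$,
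\[
\spn(f)\le\spn(\hat V-V)+2S^2N\phi .
\]
Substitute $r=V'-\beta P'V'$ in the definition of $\hat R$. With sums over $s'\le t<T$, we get
\begin{align*}
\hat R(x)-V'(x)={}&f(x)-\frac1{N'}\sum_tf(\hat x_t)+\frac{\beta H}{N'}\big[f(\hat x_T)-f(\hat x_{s'})\big]\\
&+\frac H{N'}\sum_t\xi_t'+\frac{\beta H}{N'}\sum_t(P^{(t)}-P')V'(\hat x_t).
\end{align*}
In absolute value, the first line is at most $2\spn(f)$ and the last term is at most $HSN'\phi$. By Lemma \ref{lem:value}b) and $S^2N'\phi\le1$,
\[
\E[(\xi_t')^2\mid\F_t]\le2S+2+\E[v'(\hat x_{t+1})^2\mid\F_t]-v'(\hat x_t)^2 .
\]
The expectations telescope, so $\E(\sum_t\xi'_t)^2\le4SN'+S^2\le5SN'$. Finally, $\|R_T^\star-V'\|_\infty\le HSN'\phi$. With \eqref{eq:span2}, this gives
\[
\E\|\hat R-R_T^\star\|_\infty\le32\sqrt{\frac{S^3\log n}m}+12S^2N\phi+H\sqrt{\frac{5S}{N'}}+2HSN'\phi+O(T^{-1}).
\]
By the choice of $m$, the first two terms are at most a universal multiple of $(S^5\phi\log n/\mu)^{1/3}$. By the choice of $N'$, the next two are at most a universal multiple of $(H^3S^2\phi)^{1/3}$. The last is $o(\Lambda_T)$. This proves b).

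\medskip\noindent\emph{Part c).}
Here $\gamma_\alpha=2(\gamma_P-\gamma_\pi)/3$, so $\gamma_\alpha+\gamma_\pi<\min\{1,\gamma_P\}$ and Theorem \ref{thm:td} applies. Both terms of its expectation bound are at most a universal multiple of
\[
\Big(\frac{H^3S^2\phi_T\log n}{\mu_T}\Big)^{1/3}\le\frac HS\Lambda_T .
\]
If $\rho\ge\beta$, then $H/S\le(1-\beta^2)/(1-\beta)\le2$.
\end{proof}

\section{Conclusions and Future Work.}

Rare states make an asynchronous scheme lag, but they do not increase the order of its noise. As a result, $\gamma_P>\gamma_\alpha+\gamma_\pi$ is the exact worst-case condition for TD-learning to track. Some learning rate succeeds whenever $\gamma_P>\gamma_\pi$, and in the setting of Theorem \ref{thm:minimax} no estimator succeeds otherwise.

Some questions remain. Theorem \ref{thm:sa} is explicit in $T$, but we have not quantified how large $T$ must be in Theorems \ref{thm:td} and \ref{thm:minimax}. We do not know whether Theorem \ref{thm:td} extends to adaptive policies, or whether the factor $\sqrt{\log T}$ is needed for nonlinear operators. Our optimal learning rate and windows use the model parameters, and it would be useful to choose them from the data.

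\appendix

\section{Additional Proofs for Section \ref{sec:adiabatic}}

\begin{proof}[Proof of Proposition \ref{prop:h}]
a) If $f-Pf$ is constant, applying $\pi$ shows that it is zero. Irreducibility then makes $f$ constant. So $I-P$ is invertible on functions modulo constants, and $\kappa(P)<\infty$. The bound follows from $\spn(f)\le\spn(f-Pf)+\rho(P)\spn(f)$.

b) At $y\ne x$ the identity is the first-step equation for hitting times. At $x$ it holds because the mean return time is $1/\pi(x)$. Its right side has span one and $\min h=0$, so $h\le\kappa(P)$.

c) By b), $(\tilde P-I)(\tilde h-h)$ differs from $(P-\tilde P)h$ by a constant. Its span is therefore at most $2\kappa(P)\|P-\tilde P\|$. Apply the definition of $\kappa(\tilde P)$ and note that $\tilde h-h$ vanishes at $x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:value}]
a) Use $G=\sum_k\beta^kP^k$, \eqref{eq:dob} and the identity
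\[
(I-\beta\tilde P)^{-1}r-V=\beta(I-\beta\tilde P)^{-1}(\tilde P-P)V .
\]

b) We have $v=\tilde r+\beta Pv$, where $\tilde r=r-(1-\beta)\min V\le1$. Hence
\[
\sigma^2=\beta^2Pv^2-(v-\tilde r)^2\le\beta Pv^2-v^2+2v\tilde r\le2S\bm1-(I-\beta P)v^2 .
\]
For the second claim, the function $f=(V-PV(x))^2$ takes values in $[0,S^2]$. So $\Var_{\tilde P_{x\cdot}}(V)\le\tilde Pf(x)\le Pf(x)+S^2\|\tilde P-P\|$.

c) Let $\lambda_k=\beta^k|(\bm e_x-\bm e_{x'})^\top P^k|$ and $\lambda=\sum_{k\ge0}\lambda_k\ge|g|$. By \eqref{eq:dob}, $\lambda_k$ has entries at most $(\beta\rho)^k$ and mass at most $2(\beta\rho)^k$. So $\|g\|_\infty\le S$ and $\lambda\bm1\le2S$. Since $\lambda_{k+1}\le\beta\lambda_kP$, we have $\lambda(I-\beta P)\le\lambda_0$. Put $w=S^2\bm1-v^2$, so that $0\le w\le S^2$. By b), $\sigma^2+1\le3S\bm1+(I-\beta P)w$. Therefore
\[
\sum_yg(y)^2(\sigma^2(y)+1)\le S\lambda(\sigma^2+1)\le S(6S^2+\lambda_0w)\le8S^3.\qedhere
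\]
\end{proof}

\section{Additional Proofs for Sections \ref{sec:sa} and \ref{sec:rl}}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Let $y_t(x)=\max\{|z_t(x)-W_t(x)|-\beta Hw,0\}$. Since $\beta H+1=H$, we have $\|z_t\|_\infty\le\|y_t\|_\infty+Hw$. Subtracting the two recursions gives
\[
y_{t+1}(x)\le(1-a_t(x))y_t(x)+a_t(x)\beta\|y_t\|_\infty+d .
\]
In a block starting at $u$, induction on $t$ shows that, for all $x$,
\[
y_t(x)\le\Big(\beta+(1-\beta)\prod_{k=u}^{t-1}(1-a_k(x))\Big)\|y_u\|_\infty+(t-u)d .
\]
At the end of the block the product is at most $e^{-1}\le1/2$. So $\|y_{u+L}\|_\infty\le(1-\frac1{2H})\|y_u\|_\infty+Ld$. Iterate over the blocks and use $\|y_s\|_\infty\le\|z_s\|_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:freedman}]
We have $e^z\le1+z+z^2$ for $|z|\le1$. So, conditionally on the past, each difference $X$ satisfies $\E e^{\pm\lambda X}\le\exp(\lambda^2\E X^2)$. Iterating gives the first claim, and Markov's inequality gives the second.
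\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lag}]
Let $\bar f_u=\E[f_u(\hat x_u)\mid\F_{u-\tau}]$. The matrices are deterministic, so \eqref{eq:dob} gives $|\bar f_u-p_uf_u|\le b\rho^\tau$. Along each residue class modulo $\tau$, the terms $c_u(f_u(\hat x_u)-\bar f_u)$ are martingale differences. They are bounded by $b$ and have conditional variance at most $b\bar f_u$. Apply Lemma \ref{lem:freedman} to each class with $\lambda=q/b$ and $\ell=\tau$. With probability at least $1-2\tau e^{-\tau}$,
\[
\Big|\sum_{u\in\mathcal I}c_u(f_u(\hat x_u)-\bar f_u)\Big|\le q\sum_{u\in\mathcal I}\bar f_u+\frac{b\tau^2}q .
\]
Replacing $\bar f_u$ by $p_uf_u$ on both sides costs at most $2bT\rho^\tau$.
\end{proof}

\end{document}
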